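\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The backoff from secrecy capacity under jamming---second-order bounds for finite arbitrarily varying wiretap channels and the exact term for regular ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We refine the correlated random coding theorem for finite arbitrarily varying wiretap channels (AVWCs) to second order, under both the mean and the maximal strong secrecy criterion. The error probability is assumed to vanish and the leaked mutual information to be at most one nat, with neither decaying exponentially. For every AVWC we give single-letter upper and lower bounds on the backoff from capacity. For AVWCs with positive transition probabilities which satisfy linear-algebraic regularity conditions, we determine the second-order term exactly. No degradedness is needed, and the optimal input may require both channel prefixing and time sharing. If error and leakage decay subpolynomially, the term is an explicit multiple of $\sqrt{n\ln n}$. Examples show that at this order an AVWC can be strictly worse than each of the memoryless channels which determine its capacity, and that the exact formula can fail without regularity.
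\end{abstract}

\section{Introduction}

In an arbitrarily varying wiretap channel (AVWC), a sender faces two opponents. A jammer selects a state sequence $s^n$, which the legitimate parties do not know. On input $x^n$, the intended receiver then observes $y^n$, and an eavesdropper observes $z^n$, with probabilities
\begin{equation}\label{eq:model}
 \prod_{i=1}^nW_{s_i}(y_i|x_i)\qquad\text{and}\qquad\prod_{i=1}^nV_{s_i}(z_i|x_i).
\end{equation}
A code has to be reliable and secret for every $s^n$.

In correlated random coding, sender and receiver select their code by a random variable $G$ which is hidden from the jammer but known to the eavesdropper. Wiese, N\"otzel and Boche \cite{WNB} measure the leakage of the message $M$ by
\begin{equation}\label{eq:criteria}
 \max_{s^n}I(M\wedge Z^n_{s^n}|G)\qquad\text{or by}\qquad\max_{s^n}\max_\gamma I(M\wedge Z^n_{s^n}|G=\gamma).
\end{equation}
These are the mean and the maximal criterion. Their main theorem states that both secrecy capacities equal the same multi-letter expression $R_S^*$.

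Capacity results under additional hypotheses had been found before in \cite{MBL,BBS}. Later, Goldfeld, Cuff and Permuter \cite{GCP} gave single-letter bounds, which meet when the type of $s^n$ is prescribed. Boche, Cai, Chen and Geitz \cite{BCCG} recently showed that $R_S^*$ is also the capacity for maximal error and semantic security. All of these results concern the limiting rate. They do not tell how much rate must be given up at blocklength $n$.

That question has been studied for each opponent separately. Kosut and Kliewer \cite{KK} treat the dispersion of arbitrarily varying channels, and Polyanskiy \cite{Pol} that of compound channels. For memoryless wiretap channels with leakage in total variation, Yang, Schaefer and Poor \cite{YSP} give second-order bounds and find the exact term when the legitimate channel is deterministic. We know of no second-order result for AVWCs.

Our main result describes the largest number $J_n$ of messages compatible with error $\eps_n$ and leakage $\delta_n$. We assume finite alphabets, $\eps_n\to0$, $\delta_n\le1$ and $\eps_n\delta_n=e^{-o(n)}$. For \emph{regular} AVWCs (Definition \ref{def:regular}) and under either criterion in \eqref{eq:criteria}, we prove
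\begin{equation}\label{eq:intro}
 \ln J_n=nC-\min_\mu\max_q\left(\sqrt{2n\,v(\mu,W_q)\ln\frac1{\eps_n}}+\sqrt{2n\,v(\mu,V_q)\ln\frac{\sqrt n}{\delta_n}}\,\right)+o\left(\sqrt{n\ln\frac{n}{\eps_n\delta_n}}\,\right).
\end{equation}
Here $C$ is the value of a single-letter game, $\mu$ and $q$ range over the optimal strategies of sender and jammer, and the $v$'s are conditional variances of information densities. For an arbitrary AVWC, the right-hand side remains achievable, and a converse of the same form holds with possibly smaller constants. The first-order identity $R_S^*=C$ is a by-product. It amounts to adding time sharing and a minimax step to the bounds of \cite{GCP}. The subject of this paper is the second term.

This term cannot be read off from the theory of memoryless wiretap channels. The number $C$ is the least secrecy capacity in a certain family of such channels, but we exhibit an AVWC which at second order is strictly worse than every member of the family.

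The achievability proof combines a resolvability estimate in the manner of Hayashi \cite{Hay} with Ahlswede's elimination technique \cite{Ahl}. For the converses we introduce an auxiliary channel whose noise is slightly tilted in favor of the eavesdropper. Changing the channel is the usual route to moderate deviations converses \cite{AW}, and Tyagi and Watanabe \cite{TW} combined a change of measure with the identity of Csisz\'ar and K\"orner \cite{CK}. The difficulty is that the best tilt depends on the auxiliary variables, which an arbitrary code does not supply. A tilt depending on the input letter alone misses part of the variance. The same kind of gap appears in Liu's bound for source coding with a helper \cite{Liu}.

The central step of our proof removes this difficulty for regular AVWCs. The auxiliary variables of the converse are posterior distributions and depend on the channel noise. We show that, for any nearly optimal code, they are asymptotically functions of the sender's data alone. That such posteriors lie near the optimizers of the single-letter problem is also used by Zhou \cite{Zhou} for Wyner--Ziv coding, likewise with a random order of the coordinates. To prove that they do not fluctuate with the noise, we differentiate with respect to an erasure probability, as in \cite{Mon}, and apply an isoperimetric inequality of the Margulis--Talagrand type \cite{Tal,KMS,EKLM}.

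\textit{Paper outline:} Section II fixes the notation. Section III defines the problem and states the two main theorems, which are discussed in Section IV. Section V introduces the tilted channels. Achievability is proved in Section VI and the converses in Section VII. Section VIII lists what remains open. The appendices contain the remaining proofs.

\section{Notation and Basic Definitions}

All logarithms are natural. Mutual information is written $I(\,\cdot\wedge\cdot\,)$, entropy $H$ and relative entropy $D$. The norm $\|\cdot\|$ is Euclidean. The set of probability vectors on a finite set $\mathcal A$ is $\mathcal P(\mathcal A)$. For a stochastic matrix $K:\mathcal A\to\mathcal P(\mathcal Y)$ and $p\in\mathcal P(\mathcal A)$, the output distribution is $pK$. The \emph{columns} of $K$ are the nonzero vectors among the $K(y|\cdot)\in\mathbb R^{\mathcal A}$. Outputs which can never occur are disregarded.

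We use the minimax theorem \cite{Sion} in this form: a continuous function on the product of a compact convex set and a convex set, concave in the first and convex in the second argument, satisfies $\max\inf=\inf\max$. The Efron--Stein inequality \cite[Ch.~3]{BLM} states that a function $\varphi$ of independent variables has $\Var\varphi\le\sum_i\E(\varphi-\varphi_i)^2$ whenever $\varphi_i$ does not depend on the $i$-th variable.

\section{Arbitrarily Varying Wiretap Channels}

An AVWC is given by finite sets $\mathcal A,\mathcal B,\mathcal C,\mathcal S$ and stochastic matrices $W_s:\mathcal A\to\mathcal P(\mathcal B)$ and $V_s:\mathcal A\to\mathcal P(\mathcal C)$, $s\in\mathcal S$, acting as in \eqref{eq:model}. An uncorrelated $(n,J)$-code consists of a stochastic encoder $\{1,\dots,J\}\to\mathcal P(\mathcal A^n)$ and a decoder $\mathcal B^n\to\{1,\dots,J\}$. A correlated random $(n,J)$-code is a family of such codes indexed by a random variable $G$ with finitely many values. The message $M$ is uniform and independent of $G$. The \emph{error} is the probability of decoding $M$ wrongly, maximized over $s^n$.

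\begin{defn}
$J^\mean(n,\eps,\delta)$ is the largest $J$ for which a correlated random $(n,J)$-code has error at most $\eps$ and mean leakage, the first quantity in \eqref{eq:criteria}, at most $\delta$. The number $J^{\max}(n,\eps,\delta)$ is defined likewise with the second quantity.
\end{defn}

Throughout, we fix sequences $\eps_n\in(0,1)$ and $\delta_n\in(0,1]$, put
\[
 a_n:=\ln\frac1{\eps_n},\qquad b_n:=\ln\frac{\sqrt n}{\delta_n},\qquad\lambda_n:=\sqrt{\frac{a_n+b_n}n},
\]
and assume
\begin{equation}\label{eq:regime}
 \eps_n\to0,\qquad\lambda_n\to0.
\end{equation}
Then $\sqrt n$, $a_n$, $b_n$ and $\ln n$ are all $o(n\lambda_n)$. We write $J_n^\mean$ and $J_n^{\max}$ for the two code sizes at $(n,\eps_n,\delta_n)$.

An \emph{input} is the law $\mu$ of a pair $(T,U)$ of random elements of $\mathcal P(\mathcal A)$ with $\E[U|T]=T$. Given $(T,U)$, the letter $X$ has distribution $U$. This is the usual pair of auxiliary variables, each replaced by the conditional distribution of $X$ which it induces. Thus $T$ describes time sharing and $U$ channel prefixing. The set $\mathcal M$ of inputs is convex and weakly compact. We call $\E T$ the \emph{mean} of $\mu$.

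Let $Y$ be the output of a stochastic matrix $K$ on input $X$. Define
\[
 \imath_K(t,u;y):=\ln\frac{uK(y)}{tK(y)},\qquad
 \xi_K(t,u,x;y):=\imath_K(t,u;y)-\sum_{y'}K(y'|x)\,\imath_K(t,u;y').
\]
Evaluating these at $(T,U,X;Y)$, we set
\[
 I(\mu,K):=\E\,\imath_K,\qquad v(\mu,K):=\E\,\xi_K^2,\qquad\underline v(\mu,K):=\E\bigl(\E[\xi_K|X,Y]\bigr)^2.
\]
So $I(\mu,K)=I(U\wedge Y|T)$ and $\underline v\le v$. All three functions are continuous in $(\mu,K)$, see Appendix \ref{app:cont}.

For $q=(q_1,q_2)\in\mathcal Q:=\mathcal P(\mathcal S)^2$ let
\[
 W_q(y|x):=\sum_sq_1(s)W_s(y|x),\qquad V_q(s,z|x):=q_2(s)V_s(z|x).
\]
As in \cite{GCP}, the legitimate channel is averaged, whereas the eavesdropper is told the state. With $f_q(p):=H(pW_q)-H(pV_q)$, put
\[
 F(\mu,q):=I(\mu,W_q)-I(\mu,V_q)=\E[f_q(T)-f_q(U)],\qquad C(q):=\max_\mu F(\mu,q).
\]
By \cite{CK}, $C(q)$ is the secrecy capacity of the memoryless wiretap channel $(W_q,V_q)$. The function $F$ is affine in $\mu$. It is convex in $q$, because $I(\mu,W_q)$ is convex and $I(\mu,V_q)=\sum_sq_2(s)I(\mu,V_s)$. Hence
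\[
 C:=\min_qC(q)=\max_\mu\min_qF(\mu,q).
\]
Let $\mathcal Q^*$ and $\mathcal M^*$ be the sets on which the outer minimum and the outer maximum are attained. For $a,b\ge0$ put
\[
 \Sigma_{a,b}(\mu,q):=\sqrt{2a\,v(\mu,W_q)}+\sqrt{2b\,v(\mu,V_q)},
\]
define $\underline\Sigma_{a,b}$ in the same way with $\underline v$, and let
\[
 \Delta(a,b):=\min_{\mu\in\mathcal M^*}\max_{q\in\mathcal Q^*}\Sigma_{a,b}(\mu,q),\qquad
 \underline\Delta(a,b):=\max_{q\in\mathcal Q^*}\min_{\mu\in\mathcal M^*}\underline\Sigma_{a,b}(\mu,q).
\]

\begin{thm}\label{thm:general}
Under \eqref{eq:regime}, every AVWC satisfies
\[
 nC-\sqrt n\,\Delta(a_n,b_n)-o(n\lambda_n)\le\ln J_n^{\max}\le\ln J_n^\mean\le nC-\sqrt n\,\underline\Delta(a_n,b_n)+o(n\lambda_n).
\]
\end{thm}

Let $\mathcal T_q$ be the set of those $t\in\mathcal P(\mathcal A)$ for which some maximizer of $F(\cdot,q)$ has $T=t$ almost surely. These are the optimal distributions of $X$ in the Csisz\'ar--K\"orner formula for $(W_q,V_q)$.

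\begin{defn}\label{def:regular}
An AVWC is \emph{regular} if all entries of all $W_s$ and $V_s$ are positive and every $q\in\mathcal Q^*$ has the following properties.
\begin{itemize}
\item[(R1)] The set $\mathcal T_q$ is linearly independent.
\item[(R2)] For every $t\in\mathcal T_q$, the set $\mathcal U_{q,t}$ of maximizers of
$d_t(u):=D(uW_q\|tW_q)-D(uV_q\|tV_q)$ over $u\in\mathcal P(\mathcal A)$ is linearly independent.
\item[(R3)] However the columns of $W_q$ and $V_q$, taken together, are split into two nonempty families, some member of one family lies in the linear span of the other.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:exact}
Under \eqref{eq:regime}, for every regular AVWC both $\ln J_n^\mean$ and $\ln J_n^{\max}$ equal
\[
 nC-\sqrt n\,\Delta(a_n,b_n)+o(n\lambda_n).
\]
\end{thm}

\begin{rem}\label{rem:main}
\begin{enumerate}
\item (R3) holds if there are $2|\mathcal A|-1$ columns any $|\mathcal A|$ of which are linearly independent, for then one of the families spans $\mathbb R^{\mathcal A}$. It is automatic if $|\mathcal A|=2$ and $C>0$. Indeed, if the columns had at most two directions, then $W_q$ and $V_q$ would coincide after merging proportional columns, and $C(q)$ would vanish.
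\item The two bounds of Theorem \ref{thm:general} already agree if $f_q$ is strictly concave for some $q\in\mathcal Q^*$, which is a strict form of the less noisy condition. In this case $F(\cdot,q)$ has just one maximizer, with $T$ constant and $U$ the point mass at $X$, so that $\underline v=v$. Zero entries are allowed here.
\item If the legitimate channel is not symmetrizable in the sense of \cite{CN}, both theorems also hold for uncorrelated codes. See the end of Section \ref{sect:ach}.\label{rem:unc}
\end{enumerate}
\end{rem}

\section{Discussion of Theorems \ref{thm:general} and \ref{thm:exact}}\label{sect:discthm}

The corollary and the examples of this section are proved in Appendix \ref{app:ex}.

\subsection{The cost of strong secrecy}

The definitions of \cite{WNB} prescribe no speed at which error and leakage vanish. We speak of the \emph{slow regime} if $\eps_n\to0$ and $\eps_n\delta_n=n^{-o(1)}$. Put
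\[
 \sigma^2:=\min_{\mu\in\mathcal M^*}\max_{q\in\mathcal Q^*}v(\mu,V_q).
\]

\begin{cor}\label{cor:slow}
Both secrecy capacities of \cite{WNB} equal $C$. In the slow regime the following holds, with $J_n$ either of the two code sizes.
\begin{enumerate}
\item If the AVWC is regular, then $\ln J_n=nC-(\sigma+o(1))\sqrt{n\ln n}$.
\item Assume only that all $V_s$ have positive entries. If some $\mu\in\mathcal M^*$ has $I(\mu,V_s)=0$ for all $s$, then $nC-\ln J_n=o(\sqrt{n\ln n})$. Otherwise $nC-\ln J_n$ is eventually positive and of the exact order $\sqrt{n\ln n}$.
\end{enumerate}
\end{cor}

The logarithm has a simple source. When the eavesdropper's noise is unusually weak, about $\sqrt n$ nats are leaked. So this event must have probability below about $\delta_n/\sqrt n$.

\subsection{Prefixing and time sharing}

\begin{ex}\label{ex:regular}
Let $\mathcal A=\mathcal C=\mathcal S=\{\pm1\}$, $\mathcal B=\{0,\pm1\}$ and
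\[
 W_s(0|x)=0.8,\qquad W_s(\pm1|x)=0.1\pm0.09x,\qquad V_s(1|x)=0.4+0.24sx.
\]
This AVWC is regular. It has a unique optimal input, under which $T$ is not constant and $U$ is not always a point mass. For this input $\underline v<v$ on both channels. So Theorem \ref{thm:exact} is strictly stronger here than Theorem \ref{thm:general}.
\end{ex}

\subsection{Comparison with memoryless channels}

\begin{ex}\label{ex:sep}
Let $\mathcal A$ be the disjoint union of a class $\mathcal A_1$ of two letters and a class $\mathcal A_2$ of four letters, and let $\mathcal S=\{1,2\}$. The receiver sees the input. The eavesdropper sees its class, and in state $s$ also the letter itself if it lies in $\mathcal A_s$. Then $C=\frac23\ln2$, and in the slow regime
\[
 \ln J_n=nC-\bigl(\tfrac23\ln2+o(1)\bigr)\sqrt{n\ln n}.
\]
In contrast, for large $n$ and uniformly in $q$, the memoryless channel $(W_q,V_q)$ has $\ln J_n^\mean\ge nC-(0.63\ln2)\sqrt{n\ln n}$.
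\end{ex}

Against a known $q$, the sender may use a single class. The jammer forces the use of both, and then the variances are averaged instead of the standard deviations.

\subsection{The role of regularity}

\begin{ex}\label{ex:irregular}
Let $|\mathcal S|=1$ and let $\mathcal A$ consist of the ordered pairs of distinct elements of $\{1,2,3,4\}$. With probability $1/2$, the eavesdropper sees the first element. Otherwise it sees the partition of $\{1,2,3,4\}$ formed by the pair and its complement. The receiver sees the eavesdropper's output and the unordered pair. Then $\sigma^2\ge0.019$, but in the slow regime $\ln J_n^\mean\ge nC-\sqrt{0.016\,n\ln n}$ for large $n$.
\end{ex}

Thus Theorem \ref{thm:exact} needs some hypothesis, even for degraded channels without a jammer.

\section{The Tilted Wiretap Channel}

It suffices to prove both theorems along subsequences on which
\begin{equation}\label{eq:ab}
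 (a_n,b_n)/(n\lambda_n^2)\to(a,b).
\end{equation}
We assume this from now on and write $\lambda=\lambda_n$, $\Sigma=\Sigma_{a,b}$, $\Delta=\Delta(a,b)$, and similarly for the underlined quantities. Note that $\sqrt n\,\Sigma_{a_n,b_n}=n\lambda(\Sigma+o(1))$ uniformly.

A \emph{system} of length $n$ consists of a finitely valued random variable $\omega=(G,M,X^n)$, a total order $\prec$ on $\{1,\dots,n\}$ determined by $G$, and output pairs $(Y_i,Z_i)$ which are conditionally independent given $\omega$. The law of $\omega$ is arbitrary. The outputs take values in $\mathcal B$ and $\mathcal S\times\mathcal C$, possibly extended by an erasure symbol. The system is \emph{$q$-memoryless} if, given $\omega$, the laws of $Y_i$ and $Z_i$ are $W_q(\cdot|X_i)$ and $V_q(\cdot|X_i)$.

Define the observations and posteriors
\[
 O_i:=\bigl(G,(Y_j)_{j\prec i},(Z_j)_{j\succ i}\bigr),\qquad
 \Pi_i=(T_i,U_i):=\bigl(\Pb[X_i=\cdot\,|O_i],\,\Pb[X_i=\cdot\,|O_i,M]\bigr).
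\]
A symbol without its index, such as $\Pi$ or $X$, refers to an index $i$ drawn uniformly and independently of everything else. The law $\mu$ of $\Pi$ is an input, and $X$ has conditional law $U$ given $\Pi$. Replacing the $Z_i$ by the $Y_i$ one at a time, in the order $\prec$, gives the identity of \cite{CK} for the \emph{value} $R$ of the system:
\begin{equation}\label{eq:CK}
 R:=\frac{I(M\wedge Y^n|G)-I(M\wedge Z^n|G)}n=\frac1n\sum_i\bigl[I(M\wedge Y_i|O_i)-I(M\wedge Z_i|O_i)\bigr].
\end{equation}
In particular, a $q$-memoryless system has $R=F(\mu,q)$.

A \emph{tilt} of a $q$-memoryless system is a family of functions $h_i(\omega,y)$ and $h'_i(\omega,z)$, bounded uniformly in $n$, with mean zero under $W_q(\cdot|X_i)$ and $V_q(\cdot|X_i)$, respectively. Its \emph{costs} are
\[
 w(\omega):=\frac1n\sum_{i,y}W_q(y|X_i)h_i(\omega,y)^2,\qquad w'(\omega):=\frac1n\sum_{i,z}V_q(z|X_i)h'_i(\omega,z)^2.
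\]
Given a tilt and an event $\mathcal E$ determined by $\omega$, the \emph{tilted system} is obtained by conditioning $\omega$ on $\mathcal E$ and drawing the outputs from
\[
 W_q(y|X_i)\bigl(1-\lambda h_i(\omega,y)\bigr)\qquad\text{and}\qquad V_q(z|X_i)\bigl(1+\lambda h'_i(\omega,z)\bigr).
\]
Its probabilities, posteriors, input and value carry a tilde.

A correlated random code defines $\omega$ and thus, for every $q$, a $q$-memoryless system. The next lemma says that the code survives every sufficiently cheap tilt.

\begin{lem}\label{lem:tilt}
Consider correlated random $(n,J_n)$-codes with error at most $\eps_n$ and mean leakage at most $\delta_n$, and let $r_n:=\min\{a_n,b_n\}$. There are events $\mathcal G_q$, $q\in\mathcal Q$, determined by $\omega$ and of probability at least $1-3/r_n$, with the following property. Fix $\kappa\in(0,1)$ and let $q$ depend on $n$ in any way. Let $\mathcal E\subset\mathcal G_q$ have probability at least $1/n$, and let a tilt satisfy $w\le2a(1-\kappa)$ and $w'\le2b(1-\kappa)$ on $\mathcal E$. Then
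\begin{equation}\label{eq:tilt}
 \frac1n\ln J_n\le F(\tilde\mu,q)-\lambda\tilde\Gamma+o(\lambda),
\end{equation}
where
\[
 \tilde\Gamma:=\tilde\E\Bigl[\sum_yW_q(y|X)\,\xi_{W_q}(\tilde\Pi,X;y)\,h(\omega,y)+\sum_zV_q(z|X)\,\xi_{V_q}(\tilde\Pi,X;z)\,h'(\omega,z)\Bigr].
\]
The events $\mathcal G_q$ do not change if an independent random variable is appended to $G$.
\end{lem}

\begin{IEEEproof}
Averaging over i.i.d.\ states shows that the $q$-memoryless system has error at most $\eps_n$ and $I(M\wedge Z^n|G)\le\delta_n$. In this system let
\[
 \jmath_Y:=\ln\frac{P(Y^n|M,G)}{P(Y^n|G)}=\ln J_n+\ln P(M|Y^n,G),\qquad\jmath_Z:=\ln\frac{P(Z^n|M,G)}{P(Z^n|G)}.
\]
The probability that the decoder is correct while $P(M|Y^n,G)\le e^{-a_n}$ is at most $e^{-a_n}$. Moreover, $\jmath_Z-1+e^{-\jmath_Z}$ is nonnegative and has mean at most $\delta_n$. Hence
\[
 \Pb[\jmath_Y\le\ln J_n-a_n]\le2e^{-a_n},\qquad\Pb[\jmath_Z\ge1+\sqrt n]\le e^{-b_n}.
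\]
Let $\mathcal G_q$ be the set of $\omega$ for which the conditional probabilities of these two events are at most $r_ne^{-a_n}$ and $r_ne^{-b_n}$. Markov's inequality gives $\Pb[\mathcal G_q]\ge1-3/r_n$.

For $\omega\in\mathcal E$ and large $n$, the tilted law of $Y^n$ has relative entropy $\frac12n\lambda^2w(1+O(\lambda))\le(1-\kappa/2)a_n$ with respect to the original one. By data processing,
\[
 \tilde\Pb[\jmath_Y\le\ln J_n-a_n\,|\,\omega]\le\frac{(1-\kappa/2)a_n+\ln2}{a_n-\ln r_n}\le1-\frac\kappa4.
\]
In the same way, $\tilde\Pb[\jmath_Z\ge1+\sqrt n\,|\,\omega]\le1-\kappa/4$.

We convert this into bounds on mutual information. Let $\tilde\jmath_Y:=\ln(\tilde P(Y^n|M,G)/\tilde P(Y^n|G))$ and $m(\omega):=\tilde\E[\tilde\jmath_Y|\omega]$. The Efron--Stein inequality and $x\ln^2x\le1$ on $[0,1]$ give
\[
 \tilde\E\Var\bigl(\ln\tilde P(Y^n|G)\,\big|\,\omega\bigr)\le\sum_i\tilde\E\ln^2\tilde P\bigl(Y_i\,\big|\,G,(Y_j)_{j\ne i}\bigr)\le n|\mathcal B|.
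\]
The same holds with $(M,G)$ in place of $G$, so $\tilde\E|\tilde\jmath_Y-m|=O(\sqrt n)$. Next, $\tilde\jmath_Y-\jmath_Y$ is the difference of two conditional log-likelihood ratios. The negative part of each has mean at most $1$. The mean of each is at most the relative entropy between the two laws of $(\omega,Y^n)$, and this is at most $\ln n+a_n$. Therefore
\[
 \frac\kappa4\,\tilde\E(\ln J_n-a_n-m)^+\le\tilde\E|\jmath_Y-m|=o(n\lambda).
\]
It follows that $\tilde I(M\wedge Y^n|G)=\tilde\E m\ge\ln J_n-o(n\lambda)$. The same argument applied to the upper tail of $\jmath_Z$ gives $\tilde I(M\wedge Z^n|G)=o(n\lambda)$. So $\frac1n\ln J_n\le\tilde R+o(\lambda)$.

Finally, the tilted laws of $Y_i$ given $O_i$ and given $(O_i,M)$ agree with $\tilde T_iW_q$ and $\tilde U_iW_q$ up to factors $1+O(\lambda)$. The corresponding relative entropies are $O(\lambda^2)$. Since $Y_i$ and $O_i$ are independent given $\omega$,
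\[
 \tilde I(M\wedge Y_i|O_i)=\tilde\E\sum_yW_q(y|X_i)\bigl(1-\lambda h_i(\omega,y)\bigr)\imath_{W_q}(\tilde\Pi_i;y)+O(\lambda^2).
\]
As $h_i$ is centered, $\imath$ may be replaced by $\xi$ in the term containing $h_i$. The analogous formula holds for $Z_i$. Now \eqref{eq:CK} gives $\tilde R=F(\tilde\mu,q)-\lambda\tilde\Gamma+O(\lambda^2)$.
\end{IEEEproof}

To make $\tilde\Gamma$ large, one would like to take $h_i$ proportional to $\xi_{W_q}(\tilde\Pi_i,X_i;\cdot)$. This is not a tilt, because $\tilde\Pi_i$ depends on the outputs. The following lemma provides a substitute. It is proved in Appendix \ref{app:rigid}.

\begin{lem}\label{lem:rigid}
Let the AVWC be regular, let $q\in\mathcal Q^*$ and put $\mathcal L:=\{(t,u):t\in\mathcal T_q,\,u\in\mathcal U_{q,t}\}$.
\begin{enumerate}
\item Every maximizer of $F(\cdot,q)$ is supported on $\mathcal L$ and is determined by its mean.
\item Consider a sequence of $q$-memoryless systems whose values tend to $C$. After appending an independent random variable to $G$ and changing the order, there are functions $\Lambda_i(\omega)\in\mathcal L$ with the following property. For all events $\mathcal E$ whose probabilities are bounded away from zero and for all tilts, $F(\tilde\mu,q)\to C$, and $\tilde\Pi-\Lambda\to0$ in $\tilde\Pb$-probability.
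\end{enumerate}
\end{lem}

\section{Proof of the Achievability Part of Theorems \ref{thm:general} and \ref{thm:exact}}\label{sect:ach}

\subsection{Random coding with a fixed input}

The robustification technique used in \cite{WNB} multiplies the error by a power of $n$, which would alter the second-order term. We therefore treat every state sequence directly.

\begin{lem}\label{lem:code}
For given alphabets and $\kappa>0$ there is a constant $c$ with the following property. Let $\delta\le1$, and let $\alpha:=\ln(1/\eps)$ and $\beta:=\ln(\sqrt n/\delta)$ lie in $[1,n/c]$. For every AVWC on these alphabets, every $\mu\in\mathcal M$ and every integer $N\ge e^{c(\alpha+\beta)}$, there is a correlated random $(n,J)$-code with $G$ uniform on $N$ values, error at most $\eps$, mean leakage at most $\delta$, and
\[
 \ln J\ge\min_q\bigl[nF(\mu,q)-\sqrt n\,\Sigma_{\alpha,\beta}(\mu,q)\bigr]-\kappa\bigl(\sqrt{2n\alpha}+\sqrt{2n\beta}\bigr)-c(\sqrt n+\alpha+\beta).
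\]
\end{lem}

\begin{IEEEproof}
All constants depend only on $\kappa$ and the alphabets. Put $\sigma_K:=\sqrt{v(\mu,K)}+\kappa$. By Appendix \ref{app:cont}, $\E e^{|\imath_K|}$ and $\sigma_K$ are bounded. Also, there is a fixed finite set $\Phi$ of bounded functions of $(t,u,x)$ such that every $K\in\{W_q,V_q:q\in\mathcal Q\}$ has a $\phi_K\in\Phi$ with $\E(\imath_K-\phi_K)^2\le\sigma_K^2$.

\emph{1) A moment bound.} Under $\Pb$, let the $(T_i,U_i,X_i)$ be i.i.d.\ according to $\mu$. By Chebyshev's inequality, for suitable $c_1$ the event
\[
 \Omega:=\Bigl\{\Bigl|\sum_i\phi(T_i,U_i,X_i)-n\E\phi\Bigr|\le c_1\sqrt n\text{ for all }\phi\in\Phi\Bigr\}
\]
has probability at least $1/2$. Let $\Pb':=\Pb[\,\cdot\,|\Omega]$. Send $X^n$ through the AVWC in state $s^n$, and let $q_1=q_2$ be the type of $s^n$. Put
\[
 S_{W_q}:=\sum_i\imath_{W_q}(T_i,U_i;Y_i),\qquad S_{V_q}:=\sum_i\imath_{V_q}\bigl(T_i,U_i;(s_i,Z_i)\bigr).
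\]
Let $K\in\{W_q,V_q\}$ and $|\theta|\le1/2$. The inequality of arithmetic and geometric means gives
\[
 \E\exp\Bigl(\theta S_K-\theta\sum_i\phi_K(T_i,U_i,X_i)\Bigr)\le\bigl(\E e^{\theta(\imath_K-\phi_K)}\bigr)^n.
\]
A Taylor expansion and the definition of $\Omega$ then yield
\[
 \ln\E'e^{\theta(S_K-nI(\mu,K))}\le\tfrac12n\theta^2\sigma_K^2+c_2\bigl(1+|\theta|\sqrt n+n|\theta|^3\bigr).
\]
For $d\in[1,n/c]$ take $\theta:=\sqrt{2d/n}/\sigma_K$ and $m_K(d):=\sigma_K\sqrt{2nd}+c_3(\sqrt n+d)$. If $c_3$ and $c$ are large enough, then for both signs
\begin{equation}\label{eq:mgf}
 \E'\exp\Bigl(\theta\bigl[\pm(S_K-nI(\mu,K))-m_K(d)\bigr]\Bigr)\le\frac{e^{-d}}{8(1+\sigma_K)}.
\end{equation}

\emph{2) The code.} Let
\begin{gather*}
 \gamma_W:=\min_q\bigl[nI(\mu,W_q)-m_{W_q}(\alpha)\bigr],\qquad\gamma_V:=\max_q\bigl[nI(\mu,V_q)+m_{V_q}(\beta)\bigr],\\
 L:=\bigl\lceil e^{\gamma_V+2\beta+6}\bigr\rceil,\qquad J:=\Bigl\lfloor\frac{\eps e^{\gamma_W}}{8L(n+1)^{|\mathcal S|}}\Bigr\rfloor.
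\end{gather*}
The two extrema involve different components of $q$, and $\ln n\le2\beta$. So $\max\{J,1\}$ has the size claimed, and we may assume $J\ge2$.

Draw $T^n$ from $\Pb'$. Given $T^n$, draw $JL$ independent words $U^n(j,l)$ from $\Pb'_{U^n|T^n}$. To send $j$, the encoder picks $l$ uniformly and draws $X^n$ from $\Pb'_{X^n|T^nU^n}$. The decoder accepts $(j,l)$ if, for some type $q_1$ of length $n$,
\[
 \prod_i\bigl(U_i(j,l)W_q\bigr)(y_i)>e^{\gamma_W}\prod_i(T_iW_q)(y_i).
\]
It outputs the $j$ of an accepted pair, if there is one.

\emph{3) Reliability.} By \eqref{eq:mgf}, the transmitted pair is rejected with probability at most $\eps/8$. Given $(T^n,Y^n)$, any other word has a law dominated by $\Pb_{U^n|T^n}/\Pb[\Omega|T^n]$. Since $\E[U_i|T_i]=T_i$, Markov's inequality shows that it passes the test for a given type with probability at most $e^{-\gamma_W}/\Pb[\Omega|T^n]$. As $\E'[1/\Pb[\Omega|T^n]]\le2$, the expected error for $s^n$ is at most $\eps/8+\eps/4$.

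\emph{4) Secrecy.} For a fixed codebook, the leakage is at most the average over $j$ of $D(P_{Z^n|M=j}\|\Pb'_{Z^n|T^n})$. Jensen's inequality, applied to the words not selected by the encoder, bounds its expectation by
\[
 \E'\ln\Bigl(1+\frac{\Pb'(Z^n|T^n,U^n)}{L\,\Pb'(Z^n|T^n)}\Bigr)\le\E'\ln\Bigl(1+\frac{e^{S_{V_q}}A_1A_2}L\Bigr).
\]
Here $A_1:=1/\Pb[\Omega|T^n,U^n]$ and $A_2:=\Pb(Z^n|T^n)/\Pb'(Z^n|T^n)$, so that $\E'A_1\le2$ and $\E'A_2\le1$. We use $1+xyz\le(1+x)(1+y)(1+z)$ and $\ln(1+x)\le x^\theta/\theta$. With \eqref{eq:mgf} for $d=\beta$, the expected leakage is at most
\[
 \frac1\theta\E'e^{\theta(S_{V_q}-\gamma_V)}+3e^{-\beta-3}\le\frac{\sqrt n\,e^{-\beta}}8+3e^{-\beta-3}\le\frac\delta2.
\]

\emph{5) Elimination.} Draw $N$ independent codebooks and let $G$ choose among them uniformly. Errors lie in $[0,1]$ and leakages in $[0,n\ln|\mathcal A|]$. For large $c$ we have $N\ge n^4/(\eps\delta)^2$, and $n\ge c$ is large. By Hoeffding's inequality and a union bound over the $|\mathcal S|^n$ state sequences, some draw has error at most $\eps$ and mean leakage at most $\delta$.
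\end{IEEEproof}

\subsection{Choice of the input}

An input $\mu^*\in\mathcal M^*$ may have best responses $q$ outside $\mathcal Q^*$ with a larger variance. A perturbation of order $\lambda$ makes these unattractive to the jammer.

\begin{lem}\label{lem:perturb}
For every $\kappa>0$ and all sufficiently small $\lambda>0$, some $\mu\in\mathcal M$ satisfies
$F(\mu,q)-\lambda\Sigma(\mu,q)\ge C-\lambda(\Delta+2\kappa)$ for all $q\in\mathcal Q$.
\end{lem}

\begin{IEEEproof}
Let $\mu^*$ attain the minimum defining $\Delta$. The set $\mathcal Q':=\{q:F(\mu^*,q)=C\}$ of minimizers of $F(\mu^*,\cdot)$ is compact and convex and contains $\mathcal Q^*$. On it, $I(\mu^*,W_q)$ is constant, since $q_1$ and $q_2$ are optimized separately.

We claim that $\Sigma(\mu^*,\cdot)$ is concave on $\mathcal Q'$. Let $q$ be a proper convex combination of $q',q''\in\mathcal Q'$. Under the channel $W_{q'}$ we have $\E\exp(\imath_{W_q}-\imath_{W_{q'}})\le1$. Hence $\E[\imath_{W_{q'}}-\imath_{W_q}]\ge0$, with equality only if the two densities agree almost surely. The same holds for $q''$. The convex combination of these two expectations is zero, so both vanish. Thus all three variances are conditional variances of the single function $\imath_{W_q}$, and variance is concave in the underlying law. The last argument applies directly to $V_q$, whose information density does not depend on $q$. This proves the claim.

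The continuous function $C(q)-C$ is positive off $\mathcal Q^*$. So for a large constant $A$,
\[
 \min_{q\in\mathcal Q'}\bigl[A(C(q)-C)-\Sigma(\mu^*,q)\bigr]>-\Delta-\kappa.
\]
By the minimax theorem there is a $\nu\in\mathcal M$ with $A(F(\nu,q)-C)-\Sigma(\mu^*,q)>-\Delta-\kappa$ on $\mathcal Q'$, and hence on an open neighborhood of $\mathcal Q'$. For $\mu:=(1-A\lambda)\mu^*+A\lambda\nu$ we have
\[
 F(\mu,q)-C=(1-A\lambda)\bigl(F(\mu^*,q)-C\bigr)+A\lambda\bigl(F(\nu,q)-C\bigr),
\]
and $\Sigma(\mu,\cdot)\to\Sigma(\mu^*,\cdot)$ uniformly as $\lambda\to0$. This gives the assertion on the neighborhood. Outside it, $F(\mu^*,q)-C$ is bounded below by a positive constant, and the assertion holds for small $\lambda$ as well.
\end{IEEEproof}

\subsection{From the mean to the maximal criterion}

If $C=0$, one message suffices. Otherwise the legitimate channel has positive correlated random coding capacity, because $I(U\wedge Y|T)\le I(X\wedge Y)$. By \cite{Sti}, there is then a $c'>0$ such that for all large $m$ some correlated random code of length $m$ has at least $e^{c'm}$ messages and error at most $e^{-c'm}$.

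Fix $\kappa>0$. Choose such a code of length $m=O(a_n+b_n)$, with error at most $\eps_n/2$ and $N\ge e^{c(a_n+b_n+1)}$ messages. Apply Lemma \ref{lem:code} with blocklength $n-m$, error $\eps_n/2$, leakage $\delta_n$, this $N$, and the input of Lemma \ref{lem:perturb}. The sender picks one of the $N$ codebooks with \emph{local} randomness, announces its index by the short code, and then uses it.

Correlated randomness now enters only through the short code. For each of its values, the leakage is at most what it would be if the eavesdropper were told the index, and that is at most $\delta_n$. Since $m=o(n\lambda)$,
\[
 \ln J_n^{\max}\ge nC-n\lambda\bigl(\Delta+4\kappa+o(1)\bigr).
\]
As $\kappa$ was arbitrary and $J_n^{\max}\le J_n^\mean$, the achievability part of both theorems follows.

For a non-symmetrizable legitimate channel, \cite{CN} provides deterministic codes of positive rate with exponentially small average error. Using one of these as the short code proves Remark \ref{rem:main}-\ref{rem:unc}).

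\section{The Converses}

Take codes with $J_n=J_n^\mean$ messages. We may pass to a subsequence on which \eqref{eq:ab} holds and
\[
 \frac{\ln J_n-nC}{n\lambda}\to\vartheta.
\]
By achievability, $\vartheta\in(-\infty,\infty]$. Cover $\mathcal P(\mathcal A)$ by $\lfloor r_n/4\rfloor$ sets whose diameters tend to zero. For one of these sets, the event $\mathcal H$ that it contains the type of $X^n$ has probability at least $4/r_n$. Along a further subsequence, the chosen sets shrink to a point $p$. For large $n$,
\[
 \Pb[\mathcal H\cap\mathcal G_q]\ge1/r_n\ge2/n\qquad\text{for every }q.
\]
Let $\mathcal M_p$ be the set of inputs with mean $p$. Whenever $\mathcal E\subset\mathcal H$, all limit points of $\tilde\mu$ lie in $\mathcal M_p$. It is important that $p$ is chosen before $q$.

\subsection{Converse of Theorem \ref{thm:general}}

Fix $q^*\in\mathcal Q^*$, $q'\in\mathcal Q$ and $A>0$, and put $q_n:=(1-A\lambda)q^*+A\lambda q'$. By convexity,
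\[
 F(\mu,q_n)\le C+A\lambda\bigl(F(\mu,q')-C\bigr)\qquad\text{for all }\mu.
\]
Fix functions $g(x,y)$ and $g'(x,z)$ with
\[
 \sum_{x,y}p(x)W_{q^*}(y|x)g(x,y)^2\le2a,\qquad\sum_{x,z}p(x)V_{q^*}(z|x)g'(x,z)^2\le2b,
\]
where we require $g=0$ if $a=0$ and $g'=0$ if $b=0$. Let $h_i$ and $h_i'$ be $(1-\kappa)g(X_i,\cdot)$ and $(1-\kappa)g'(X_i,\cdot)$, centered under $W_{q_n}$ and $V_{q_n}$. For large $n$, this tilt meets the conditions of Lemma \ref{lem:tilt} on $\mathcal E:=\mathcal H\cap\mathcal G_{q_n}$. We let $n\to\infty$ in \eqref{eq:tilt}, using Appendix \ref{app:cont}, and then $\kappa\to0$. The result is
\[
 \vartheta\le\max_{\mu\in\mathcal M_p}\Bigl[A\bigl(F(\mu,q')-C\bigr)-\E_\mu[\xi_{W_{q^*}}g]-\E_\mu[\xi_{V_{q^*}}g']\Bigr].
\]
The bracket is affine in $\mu$ and convex in $(q',g,g')$. Take the infimum over these three and exchange it with the maximum. By the Cauchy--Schwarz inequality, the supremum of $\E_\mu[\xi_{W_{q^*}}g]$ is $\sqrt{2a\,\underline v(\mu,W_{q^*})}$, and similarly for $g'$. Hence
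\[
 \vartheta\le\max_{\mu\in\mathcal M_p}\Bigl[A\bigl(\min_{q'}F(\mu,q')-C\bigr)-\underline\Sigma(\mu,q^*)\Bigr].
\]
Let $A\to\infty$. Since $\vartheta>-\infty$, every limit point $\mu^*$ of the maximizers satisfies
\begin{equation}\label{eq:balanced}
 \mu^*\in\mathcal M_p\cap\mathcal M^*
\end{equation}
and $\vartheta\le-\underline\Sigma(\mu^*,q^*)$. As $q^*\in\mathcal Q^*$ was arbitrary, $\vartheta\le-\underline\Delta$. This proves Theorem \ref{thm:general}.

\subsection{Converse of Theorem \ref{thm:exact}}

Take $\mu^*$ as in \eqref{eq:balanced}, and let $q$ maximize $\Sigma(\mu^*,\cdot)$ over $\mathcal Q^*$. By Lemma \ref{lem:rigid}-1), $\mu^*$ is the only maximizer of $F(\cdot,q)$ in $\mathcal M_p$. Write $v:=v(\mu^*,W_q)$ and $v':=v(\mu^*,V_q)$. The functions $\xi_{W_q}$ and $\xi_{V_q}$ are bounded and continuous, because all entries are positive.

Condition the $q$-memoryless system of the code on $\mathcal E_1:=\mathcal H\cap\mathcal G_q$. By Lemma \ref{lem:tilt} with the zero tilt, the values of the resulting systems tend to $C$. Lemma \ref{lem:rigid}-2) therefore provides functions $\Lambda_i(\omega)$. The random variable appended to $G$ does not affect the performance of the code.

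Let $\mathcal E\subset\mathcal E_1$ with $\Pb[\mathcal E|\mathcal E_1]$ bounded away from zero. For every tilt we then have $\tilde\mu\to\mu^*$ and $\tilde\Pi-\Lambda\to0$. In particular, the law of $(\Lambda,X)$ given $\mathcal E$ converges to that of $(T,U,X)$ under $\mu^*$. Consequently, the bounded variable
\[
 \hat v(\omega):=\frac1n\sum_{i,y}W_q(y|X_i)\,\xi_{W_q}(\Lambda_i,X_i;y)^2
\]
satisfies $\E[\hat v|\mathcal E]\to v$ for every such sequence of events. This forces $\hat v\to v$ in probability given $\mathcal E_1$. The same holds for $V_q$ and $v'$.

Now choose
\[
 h_i:=(1-\kappa)\sqrt{2a/v}\;\xi_{W_q}(\Lambda_i,X_i;\cdot),\qquad h'_i:=(1-\kappa)\sqrt{2b/v'}\;\xi_{V_q}(\Lambda_i,X_i;\cdot),
\]
taking the zero function if the respective variance vanishes. The cost conditions of Lemma \ref{lem:tilt} hold on an event $\mathcal E\subset\mathcal E_1$ with $\Pb[\mathcal E|\mathcal E_1]\to1$. Since $\tilde\Pi-\Lambda\to0$, we get $\tilde\Gamma\to(1-\kappa)\Sigma(\mu^*,q)$. As $F(\tilde\mu,q)\le C$, inequality \eqref{eq:tilt} gives
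\[
 \vartheta\le-(1-\kappa)\Sigma(\mu^*,q)\le-(1-\kappa)\Delta.
\]
Letting $\kappa\to0$ completes the proof of Theorem \ref{thm:exact}.

\section{Discussion}

For regular AVWCs, the agreement of the mean and the maximal criterion found in \cite{WNB} persists at second order, and the common term has a single-letter form. For all other finite AVWCs, Theorem \ref{thm:general} encloses the backoff between two single-letter expressions.

We have not determined the exact term for every AVWC. By Example \ref{ex:irregular}, a general formula would have to account for inputs on several letters which leave the rate unchanged but lower the variance. We also do not know whether (R3) can be omitted when the other conditions hold. Finally, our theorems do not cover non-vanishing errors, exponentially small errors or leakages, or the term of order $\sqrt n$ in the slow regime.

\appendices

\section{Continuity of the Single-Letter Quantities}\label{app:cont}

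Let $K$ have output alphabet $\mathcal Y$. The conditional laws of $Y$ given $T$ and given $(T,U)$ are $TK$ and $UK$. Hence $\E e^{\imath_K}\le|\mathcal Y|$ and $\E e^{-\imath_K}\le1$.

For $\rho\in(0,1)$ let $\imath_K^\rho:=\ln\max\{uK(y),\rho\}-\ln\max\{tK(y),\rho\}$. Since $x\ln^2(\rho/x)\le\rho$ for $x\le\rho$,
\[
 \E(\imath_K-\imath^\rho_K)^2\le4|\mathcal Y|\rho\qquad\text{for all }\mu\text{ and }K.
\]
The function $\imath^\rho_K$ is bounded and continuous in $(t,u,K)$. If it is used in place of $\imath_K$, then $I$, $v$ and $\E[\xi_Kg]$, for any fixed $g(x,y)$, are continuous in $(\mu,K)$. So is
\[
 \underline v=\sum_{x,y}\frac{\bigl(\E[\xi_K1_{\{X=x,Y=y\}}]\bigr)^2}{\Pb[X=x,Y=y]},
\]
because each term is at most a constant times its denominator. As $\rho\to0$, all these quantities converge uniformly. So the original ones are continuous too.

The functions $\phi^\rho_K(t,u,x):=\sum_yK(y|x)\imath^\rho_K(t,u;y)$ form a compact set in the supremum norm as $K$ varies. The $L^2$-norm of $\imath_K-\phi_K^\rho$ is at most $\sqrt{v(\mu,K)}+2\sqrt{|\mathcal Y|\rho}$. For small $\rho$, finite $\kappa/2$-nets of these sets for $\mathcal Y=\mathcal B$ and $\mathcal Y=\mathcal S\times\mathcal C$ make up the set $\Phi$ used in Lemma \ref{lem:code}.

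\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

We drop $q$ from the notation. All columns of $W$ and $V$ are strictly positive, so $f$ is smooth and
\[
 d_t(u)=f(t)+\nabla f(t)\cdot(u-t)-f(u).
\]

\subsection{Localization}

\begin{lem}\label{lem:local}
For every $\rho>0$ there is a $c>0$ such that all $\mu\in\mathcal M$ satisfy
\[
 C-F(\mu)\ge c\,\mu\{\dist(\cdot,\mathcal L)\ge\rho\}.
\]
\end{lem}

\begin{IEEEproof}
We first note an optimality condition. Let $\chi$ be continuous on $\mathcal P(\mathcal A)$. Suppose that a law $\nu$ of $U$ with mean $t$ maximizes $\Psi:=f(\E U)-\E f(U)+\E\chi(U)$ among the laws whose mean is near $t$. The derivative of $\Psi$ towards the point mass at $u$ is $d_t(u)+\chi(u)-\Psi(\nu)$, and the $\nu$-average of this derivative is zero. So
\begin{equation}\label{eq:KKT}
 d_t+\chi\le\Psi(\nu),\qquad\text{with equality $\nu$-almost surely.}
\end{equation}
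With $\chi=0$ we obtain $\max d_t=C$ for $t\in\mathcal T$.

We may assume that $\rho$ is less than the distance between any two points of $\mathcal T$. Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\rho/4]$ and to $1$ on $[\rho/2,\infty)$. Put
\[
 \chi(t,u):=\psi\Bigl(\min_{(t_0,u_0)\in\mathcal L}\max\{\|t-t_0\|,\|u-u_0\|\}\Bigr).
\]
Then $\chi=1$ at distance at least $\rho$ from $\mathcal L$. If $t$ is within $\rho/4$ of $t_0\in\mathcal T$, then $\chi(t,u)=\psi(\dist(u,\mathcal U_{t_0}))$ does not depend on $t$.

Suppose that $\max_\mu[F(\mu)+c\int\chi\,d\mu]>C$ for arbitrarily small $c$. Conditioning on $T$ shows that the maximum is attained by some $\mu_c$ with constant $T=t_c$. Along a subsequence, $\mu_c$ converges to a maximizer of $F$, so $t_c\to t_0\in\mathcal T$. By \eqref{eq:KKT}, $d_{t_c}(U)>C-c$ almost surely under $\mu_c$. Since $d_{t_c}\to d_{t_0}$ uniformly, $U$ lies within $\rho/4$ of $\mathcal U_{t_0}$ once $c$ is small. Then $\int\chi\,d\mu_c=0$ and $F(\mu_c)>C$, a contradiction.
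\end{IEEEproof}

So every maximizer of $F$ is supported on $\mathcal L$. Its mean determines the law of $T$ by (R1), and $T$ determines the conditional law of $U$ by (R2). This proves part 1) of Lemma \ref{lem:rigid}.

Call a sequence of systems \emph{tight} if its values tend to $C$ and
\[
 \frac1n\sum_i\E\bigl[\|P_{Y_i|\omega}-W(\cdot|X_i)\|+\|P_{Z_i|\omega}-V(\cdot|X_i)\|\bigr]\to0.
\]
For a tight sequence, \eqref{eq:CK} and the uniform continuity of entropy give $F(\mu)\to C$. Hence $\dist(\Pi,\mathcal L)\to0$ in probability.

\begin{lem}\label{lem:refine}
Let two tight sequences of systems be defined on common probability spaces, with the same $M$ and $X^n$. If each observation $O_i$ of the first is a function of the observation $O_i'$ of the second, then $\Pi-\Pi'\to0$ in probability.
\end{lem}

\begin{IEEEproof}
Let $(T,U,T',U')$ be a weak limit point of $(\Pi,\Pi')$. Both pairs lie in $\mathcal L$. The identities $\E[T'|T]=T$ and $\E[U'|T,U]=U$ pass to the limit. By (R1), the first of them forces $T'=T$. Then $U$ and $U'$ both lie in $\mathcal U_T$, and by (R2) the second forces $U'=U$.
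\end{IEEEproof}

\subsection{Two auxiliary lemmas}

The first lemma says that changing one output cannot move the posteriors between points of $\mathcal L$, unless some value of that output moves them away from $\mathcal L$. Regard $Q\in\mathcal P(\mathcal A\times\mathcal A)$ as a matrix. For a column $k$ of $W$ or $V$, let $[Qk]$ be the probability vector proportional to $Qk$.

\begin{lem}\label{lem:line}
The following holds for all sufficiently small $\rho>0$ and all $Q,Q'\in\mathcal P(\mathcal A\times\mathcal A)$. If $([Qk],[Q'k])$ lies within $\rho$ of $\mathcal L$ for every column $k$, then all these pairs lie within $\rho$ of the same point of $\mathcal L$.
\end{lem}

\begin{IEEEproof}
Otherwise, by compactness and the positivity of the columns, there are $Q,Q'$ for which all pairs lie in $\mathcal L$ but are not all equal. Suppose that $[Qk]$ is not constant. Split the columns into those for which it takes one particular value and the rest. By (R1), the image under $Q$ of a member of either family is outside the span of the images of the other family. This contradicts (R3). So $[Qk]=t$ is constant, and all $[Q'k]$ lie in $\mathcal U_t$. The same argument with (R2) shows that they are equal, a contradiction.
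\end{IEEEproof}

The second lemma is a variant of the robust form \cite{KMS,EKLM} of the inequalities of Margulis and Talagrand \cite{Tal}. We include a proof of the version needed here. A \emph{line} in a product space is a set obtained by fixing all coordinates but one. The operations $\E_j$, $\Var_j$ and $\Cov_j$ act on the $j$-th coordinate only.

\begin{lem}\label{lem:iso}
Consider a product of finite probability spaces in each of which every point has mass at least $\pi_0$. Let $\varphi$ take values in $[0,1]$ and be constant on every line which misses the set $\mathcal D$. Then
\[
 \Var\varphi\le\frac2{\pi_0^2}\Bigl(\Pb[\mathcal D]\sum_j\E\Var_j\varphi\Bigr)^{1/2}.
\]
\end{lem}

\begin{IEEEproof}
Let $\varphi_{r,j}:=\prod_{l\ne j}(r\,\mathrm{id}+(1-r)\E_l)\,\varphi$. Differentiating $\E[\varphi\prod_l(r\,\mathrm{id}+(1-r)\E_l)\varphi]$ in $r$ gives
\[
 \Var\varphi=\int_0^1\sum_j\E\Cov_j(\varphi,\varphi_{r,j})\,dr.
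\]
Fix $r<1$ and a point $z$. Let $o_j$ be the oscillation of $\varphi_{r,j}$ on the $j$-th line through $z$. Let $Z'$ arise from $z$ by resampling each coordinate independently with probability $1-r$. Then $\E[\varphi(Z')|Z'_j]$ is the restriction of $\varphi_{r,j}$ to that line. The variable $Z'_j$ equals $z_j$ with probability at least $\pi_0$, and any other given value with probability at least $(1-r)\pi_0$. By Bessel's inequality,
\[
 \sum_j\frac{\pi_0^2(1-r)\,o_j^2}4\le\sum_j\Var\E[\varphi(Z')|Z_j']\le\Var\varphi(Z')\le\frac14.
\]
We have $\Cov_j(\varphi,\varphi_{r,j})\le o_j\sqrt{\Var_j\varphi}$. This bound is constant on each line in direction $j$. It vanishes unless the line meets $\mathcal D$, and in that case $\mathcal D$ has conditional probability at least $\pi_0$ on the line. Hence
\[
 \sum_j\E\Cov_j(\varphi,\varphi_{r,j})\le\frac1{\pi_0}\E\Bigl[1_{\mathcal D}\sum_jo_j\sqrt{\Var_j\varphi}\Bigr]\le\frac1{\pi_0^2\sqrt{1-r}}\,\E\Bigl[1_{\mathcal D}\Bigl(\sum_j\Var_j\varphi\Bigr)^{1/2}\Bigr].
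\]
It remains to apply the Cauchy--Schwarz inequality and to integrate over $r$.
\end{IEEEproof}

\subsection{Construction of the $\Lambda_i$}

Denote the $\omega$ of the given systems by $\omega_0$ and their values by $R_n$. Fix $\kappa\in(0,1/3)$. Append to $G$ independent variables $\tau_1,\dots,\tau_n$ which equal $-1,0,1$ with probabilities $\kappa,1-2\kappa,\kappa$. Order the indices lexicographically by $(\tau_j,j)$. The values remain $R_n$. We shall prove
\begin{equation}\label{eq:goal}
 \limsup_{n\to\infty}\E\bigl\|\Pi-\E[\Pi|i,\omega]\bigr\|^2\le4\kappa.
\end{equation}
Fix $\rho$ as in Lemma \ref{lem:line} and so small that the points of $\mathcal L$ are more than $4\rho$ apart.

\emph{1) Erasures.} For $B\subset\{1,\dots,n\}$, let $\Pi_i^B$ be the posteriors when the outputs with indices in $B$ are left out of $O_i$. Let $B_\eta$ contain each index independently with probability $\eta$, and let $\mu_\eta$ be the law of $\Pi^{B_\eta}$. Append $B_\eta$ to $G$ and erase the outputs in $B_\eta$. The resulting system has value at least $R_n-\eta\ln|\mathcal B|$. By \eqref{eq:CK}, this value equals $(1-\eta)F(\mu_\eta)$. With $\eta_n:=|C-R_n|+1/n$, Lemma \ref{lem:local} thus gives
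\begin{equation}\label{eq:defect}
 \Pb\bigl[\dist(\Pi^{B_\eta},\mathcal L)\ge\rho\bigr]=O(\eta_n)\qquad\text{uniformly in }\eta\le\eta_n.
\end{equation}
The erased systems are tight. So by Lemma \ref{lem:refine}, $\Pi-\Pi^{B_\eta}\to0$ for any choice of $\eta\le\eta_n$.

Posteriors are conditional expectations. By orthogonality,
\[
 \mathcal I(\eta):=\sum_j\E\bigl\|\Pi^{B_\eta\setminus\{j\}}-\Pi^{B_\eta\cup\{j\}}\bigr\|^2=-\frac d{d\eta}\E\|\Pi^{B_\eta}\|^2,
\]
and $\int_0^{\eta_n}\mathcal I(\eta)\,d\eta=\E\|\Pi-\Pi^{B_{\eta_n}}\|^2\to0$. We can therefore choose $\eta\le\eta_n$ with
\begin{equation}\label{eq:influence}
 \mathcal I(\eta)=o(1/\eta_n).
\end{equation}
Write $B:=B_\eta$ for this choice.

\emph{2) Isoperimetry.} Condition on $i$, $\omega_0$, $B$ and $\tau_i=0$. For $j\notin B\cup\{i\}$, let $N_j$ consist of $\tau_j$ and the output of index $j$ contained in $O_i$. The $N_j$ are independent, and $\Pi_i^B$ is a function of them. Each possible value of $N_j$ has probability at least $\pi_0$, where $\pi_0$ is $\kappa$ times the least entry of $W$ and $V$.

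If only $N_j$ varies, then $\Pi_i^B=([Qk],[Q'k])$ by Bayes' rule. Here $Q$ and $Q'$ are the conditional laws of $(X_i,X_j)$ given the remaining observations, without and with $M$, and $k$ is the column belonging to the output in $N_j$. All columns of both channels occur, because $\tau_j=-1$ selects $Y_j$ and $\tau_j=1$ selects $Z_j$.

For $\ell\in\mathcal L$, let $\varphi_\ell$ be a Lipschitz function with values in $[0,1]$ which is $1$ within distance $\rho$ of $\ell$ and $0$ beyond distance $2\rho$. By Lemma \ref{lem:line}, $\varphi_\ell(\Pi_i^B)$ is constant on every line which misses $\mathcal D:=\{\dist(\Pi_i^B,\mathcal L)\ge\rho\}$. Since $\Pi_i^{B\cup\{j\}}$ does not depend on $N_j$, the variance $\Var_j\varphi_\ell(\Pi_i^B)$ is at most a constant times $\E_j\|\Pi_i^B-\Pi_i^{B\cup\{j\}}\|^2$. We apply Lemma \ref{lem:iso} and average over the conditioning by the Cauchy--Schwarz inequality. With \eqref{eq:defect} and \eqref{eq:influence},
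\[
 \E\bigl[1_{\{\tau_i=0\}}\Var\bigl(\varphi_\ell(\Pi^B)\,\big|\,i,\omega_0,B,\tau_i\bigr)\bigr]=O\Bigl(\sqrt{\eta_n\,\mathcal I(\eta)}\Bigr)\to0.
\]

\emph{3) Conclusion.} We have $\Pi-\sum_\ell\varphi_\ell(\Pi^B)\,\ell\to0$ in $L^2$. So on $\{\tau_i=0\}$, the variable $\Pi$ is within $o(1)$ in $L^2$ of a function of $(i,\omega,B)$. The best such function is $\E[\Pi|i,\omega]$, as $B$ is independent of $(i,\omega,\Pi)$. The event $\{\tau_i\ne0\}$ has probability $2\kappa$, and $\|\Pi\|^2\le2$. This proves \eqref{eq:goal}.

Now let $\kappa=\kappa_n\to0$ so slowly that the expectation in \eqref{eq:goal} tends to zero. The systems are still tight. Define $\Lambda_i(\omega)$ as a point of $\mathcal L$ nearest to $\E[\Pi_i|\omega]$. Then $\Pi-\Lambda\to0$ in probability.

\subsection{Conditioning and tilting}

Let $\Pb[\mathcal E]$ be bounded away from zero. Appending $1_{\mathcal E}$ to $G$ changes the value by at most $(2\ln2)/n$. So the new systems are tight, and by Lemma \ref{lem:refine} their posteriors are still asymptotically equal to $\Lambda$. On $\mathcal E$, these are the posteriors of the systems conditioned on $\mathcal E$. The conditioned systems are tight as well: the values given $\mathcal E$ and given its complement are at most $C$, and their weighted average tends to $C$. We may thus assume that $\mathcal E$ is the sure event.

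For some $\eta=O(\lambda)$, the tilted output laws dominate $(1-\eta)W(\cdot|X_i)$ and $(1-\eta)V(\cdot|X_i)$. Hence the tilted outputs can be generated by keeping the original ones outside an independent set $B_\eta$ and redrawing those in $B_\eta$ from the residual laws. Consider four systems:
\begin{enumerate}
\item the original one, with $B_\eta$ appended to $G$;
\item the same, with the outputs in $B_\eta$ erased;
\item the tilted one, with $B_\eta$ appended to $G$;
\item the tilted one.
\end{enumerate}
The values of the first three differ by $O(\eta)$, and those of the last two by at most $2H(B_\eta)/n\to0$. So all four sequences are tight. In particular, $F(\tilde\mu)\to C$. The observations of the second system are functions of those of the first, and also of those of the third. The observations of the fourth are functions of those of the third. Three applications of Lemma \ref{lem:refine} give $\tilde\Pi-\Pi\to0$, and so $\tilde\Pi-\Lambda\to0$. This completes the proof of Lemma \ref{lem:rigid}.

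\section{Proofs for Section \ref{sect:discthm}}\label{app:ex}

\subsection{Proof of Corollary \ref{cor:slow}}

Theorem \ref{thm:general} with $\eps_n=\delta_n=1/n$ shows that $C$ is achievable. Given codes with errors $e_n\to0$ and vanishing leakage, apply the theorem with $\eps_n=\max\{e_n,1/n\}$ and $\delta_n=1$ to see that no larger rate is.

In the slow regime, $a_n=o(\ln n)$ and $b_n=(\frac12+o(1))\ln n$. So 1) follows from Theorem \ref{thm:exact}. If $I(\mu,V_s)=0$ for all $s$, then $v(\mu,V_q)=0$ for all $q$, and Theorem \ref{thm:general} gives the first case of 2).

For the second case we must exclude that $\underline v(\mu,V_q)=0$ for some $\mu\in\mathcal M^*$ and $q\in\mathcal Q^*$. If this happens, then by positivity $\E[\imath_{V_q}(T,U;z)|X]$ does not depend on the output $z$. Thus for each $z$,
\[
 I(\mu,V_q)=\E\,\imath_{V_q}(T,U;z)\le\ln\E\frac{UV_q(z)}{TV_q(z)}=0.
\]
Since $q$ minimizes $F(\mu,\cdot)$, we get $\max_sI(\mu,V_s)=I(\mu,V_q)=0$, which is the first case.

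\subsection{Example \ref{ex:regular}}

Identify a distribution on $\{\pm1\}$ with its expectation $m$. For uniform $q_2$, the function $f=f_q$ is even and
\[
 f''(m)=\frac{0.144}{1-0.36m^2}+\frac{0.096}{1-0.16m^2}-\frac{0.162}{1-0.81m^2}.
\]
The product $(1-0.81m^2)f''(m)$ decreases strictly in $m^2$. It is positive at $0$ and negative at $1$. So on $[0,1]$, $f$ is first strictly convex and then strictly concave. Also, $f(1)-f(0)\ge0.12-0.162\ln2>0$.

Hence there is a unique $m_1>0$ in the convex part whose tangent passes through $(1,f(1))$. The lower convex envelope of $f$ equals $f$ on $[-m_1,m_1]$ and is affine on either side. The excess of $f$ over its envelope has exactly two maximizers $\pm t$, with $t\in(m_1,1)$. Therefore $\mathcal T_q=\{\pm t\}$ and $\mathcal U_{q,\pm t}=\pm\{m_1,1\}$. Call the two corresponding inputs $\mu_\pm$.

The second derivative of $-H(mV_s)$ is $0.24/(1+0.2sm-0.24m^2)$. For $m>0$ it is larger when $s=-1$. So $I(\mu_+,V_{-1})>I(\mu_+,V_1)$, and the reverse holds for $\mu_-$. It follows that $\mathcal Q^*$ consists of the $q$ with uniform $q_2$, and that $\mathcal M^*=\{\frac12(\mu_++\mu_-)\}$. Conditions (R1) and (R2) hold, and so does (R3) by Remark \ref{rem:main}.

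Given $X=1$ and $T=t$, both $U=m_1$ and $U=1$ have positive probability. They lead to different functions $\xi$ on either channel, because the two output distributions differ. So $\underline v<v$.

\subsection{Example \ref{ex:sep}}

Let $\theta_k:=\Pb[X\in\mathcal A_k]$, and let $Z$ be the output of $V_q$. Then
\[
 F(\mu,q)=I(U\wedge X|Z,T)\le\bigl(\theta_1q_2(2)+2\theta_2q_2(1)\bigr)\ln2.
\]
Equality holds if $T$ is uniform within each class and $U$ charges at most one letter per class. For positive $q_2$, these conditions are also necessary. So $C=\frac23\ln2$, the optimal $q_2$ is $(\frac13,\frac23)$, and every optimal input satisfies these conditions with $\theta=(\frac23,\frac13)$.

For such an input and $x\in\mathcal A_k$, we have $\xi_{V_q}=(1_{\{s=k\}}-q_2(k))\,k\ln2$. This does not depend on $(T,U)$. Thus
\[
 \underline v(\mu,V_q)=v(\mu,V_q)=\tfrac29\bigl(\tfrac23+\tfrac43\bigr)\ln^22=\bigl(\tfrac23\ln2\bigr)^2,
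\]
and Theorem \ref{thm:general} gives the expansion.

Now let $q$ be known. Let $\mu_k$ have $T$ uniform on $\mathcal A_k$ and $U$ the point mass at $X$. With weights $(\frac23,\frac13)$, the average of $F(\mu_k,q)$ is $C$, and the average of $\sqrt{v(\mu_k,V_q)}$ is $\frac43\sqrt{q_2(1)q_2(2)}\ln2$. The latter is less than $0.629\ln2$ on a neighborhood of $q_2=(\frac13,\frac23)$. Outside this neighborhood, $\max_kF(\mu_k,q)-C$ is bounded below by a positive constant. The claim follows from Lemma \ref{lem:code}, applied to the single-state channel $(W_q,V_q)$ with the better of the two inputs.

\subsection{Example \ref{ex:irregular}}

Let $\bar X$ be the unordered pair. Then
\[
 F(\mu)=I(U\wedge\bar X|Z,T)\le H(\bar X|Z,T)\le\tfrac12\ln3+\tfrac12\ln2.
\]
Equality in the last step requires that, under $T$, the second element be uniform given the first, and that complementary pairs be equally likely. This means that $T$ is uniform. So $C=\frac12\ln6$, and an input is optimal exactly if $T$ is uniform and $(U,Z)$ determines $\bar X$.

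For an optimal input, $\imath_V$ equals $\ln(4\,\Pb[X|U])$ or $\ln(3\,\Pb[\bar X|U])$, according to which kind of output occurs. Hence
\[
 v(\mu,V)=\tfrac14\E\ln^2\bigl(\tfrac43\Pb[X|\bar X,U]\bigr)\ge\tfrac14\min_{0\le r\le1/2}\bigl[\zeta(r)+\zeta(1-r)\bigr],\qquad\zeta(r):=r\ln^2\tfrac{4r}3.
\]
For $r\le0.01$ we have $\zeta(1-r)\ge\zeta(0.99)>0.076$. On $[0.01,0.5]$, the function $\zeta$ first increases and then decreases, and it exceeds $0.08$ at both ends. So $\sigma^2\ge0.019$.

For two channel uses, take $T$ uniform. Let $U$ be the conditional distribution of the two letters given both unordered pairs and the parity of the number of letters whose elements are in increasing order. This input has $F=2C$. The eavesdropper's information density is $\ln9$, $\ln6$ or $\ln8$, according to whether it sees zero, one or two first elements. Given the input, these cases have probabilities $\frac14,\frac12,\frac14$. The resulting variance is less than $0.0319$. Lemma \ref{lem:code} for the two-letter channel, at blocklength $\lfloor n/2\rfloor$, gives the claim.

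\begin{thebibliography}{99}
\bibitem{WNB} M.~Wiese, J.~N\"otzel and H.~Boche, ``A channel under simultaneous jamming and eavesdropping attack---correlated random coding capacities under strong secrecy criteria,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016. arXiv:1410.8078.
\bibitem{MBL} E.~MolavianJazi, M.~Bloch and J.~N.~Laneman, ``Arbitrary jamming can preclude secure communication,'' in \emph{Proc. Allerton Conf.}, 2009.
\bibitem{BBS} I.~Bjelakovi\'c, H.~Boche and J.~Sommerfeld, ``Capacity results for arbitrarily varying wiretap channels,'' arXiv:1209.5213.
\bibitem{GCP} Z.~Goldfeld, P.~Cuff and H.~H.~Permuter, ``Arbitrarily varying wiretap channels with type constrained states,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016. arXiv:1601.03660.
\bibitem{BCCG} H.~Boche, N.~Cai, Y.~Chen and M.~Geitz, ``Cryptographic and information-theoretic security capacities for general arbitrarily varying wiretap channels,'' arXiv:2605.06751.
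\bibitem{KK} O.~Kosut and J.~Kliewer, ``Finite blocklength and dispersion bounds for the arbitrarily-varying channel,'' arXiv:1801.03594.
\bibitem{Pol} Y.~Polyanskiy, ``On dispersion of compound DMCs,'' in \emph{Proc. Allerton Conf.}, 2013.
\bibitem{YSP} W.~Yang, R.~F.~Schaefer and H.~V.~Poor, ``Wiretap channels: Nonasymptotic fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019. arXiv:1706.03866.
\bibitem{Hay} M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, 2011.
\bibitem{Ahl} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.
\bibitem{AW} Y.~Altu\u{g} and A.~B.~Wagner, ``Moderate deviations in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.
\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
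\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{Liu} J.~Liu, ``Dispersion bound for the Wyner--Ahlswede--K\"orner network via a semigroup method on types,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~2, 2021.
\bibitem{Zhou} L.~Zhou, ``Exact second-order asymptotics for the discrete Wyner--Ziv problem,'' arXiv:2610.11998.
\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{Tal} M.~Talagrand, ``Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem,'' \emph{Geom. Funct. Anal.}, vol.~3, 1993.
\bibitem{KMS} S.~Khot, D.~Minzer and M.~Safra, ``On monotonicity testing and Boolean isoperimetric-type theorems,'' \emph{SIAM J. Comput.}, vol.~47, no.~6, 2018.
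\bibitem{EKLM} R.~Eldan, G.~Kindler, N.~Lifshitz and D.~Minzer, ``Isoperimetric inequalities made simpler,'' arXiv:2204.06686.
\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, 1958.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, 1988.
\bibitem{Sti} I.~G.~Stiglitz, ``Coding for a class of unknown channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, 1966.
\end{thebibliography}

\end{document}
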